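# Exact asymptotic minimax prediction risk in functional lagged regression with polynomially decaying filters

Claude

*Autonomous unpublished manuscript*

**Abstract.** We find the asymptotic minimax prediction risk, including its constant, in the lagged regression of one functional time series on another. The filter satisfies $\sum_k(1+|k|)^{2s}\|b_k\|_{\mathcal S}^2\le R^2$ with $s>1/2$. The errors are i.i.d. and independent of the input; they are Gaussian in the lower bounds and have four moments in the upper bounds. If the eigenvalues $\gamma_m$ of the covariance operator of the input satisfy $\sum_m\gamma_m^{1/(2s)}<\infty$, the risk has order $n^{-2s/(2s+1)}$. The input then enters the constant only through $\int\operatorname{tr}\mathcal F_\theta^{1/(2s)}d\theta$, where $\mathcal F_\theta$ is its spectral density operator. This condition on the covariance operator cannot be weakened, and the eigenvalues of $\mathcal F_\theta$ alone do not even determine the rate. A single estimator, tuned by a final prediction error criterion, attains the constant. For in-sample prediction, the input may be any causal function of an i.i.d. sequence with finite variance and square summable autocovariances. For out-of-sample prediction we require all moments, and either a summable linear representation or rapidly decaying dependence. For these inputs the estimator is asymptotically minimax without any eigenvalue condition.

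## 1. Introduction

This paper studies how accurately the output of the functional lagged regression

$$Y_t=\sum_{k\in\mathbb Z}b_k(X_{t-k})+\varepsilon_t\tag{1.1}$$

can be predicted when the operators $b_k$ must be learned from $(X_1,Y_1),\dots,(X_n,Y_n)$. The input and the output take values in Hilbert spaces, so there are infinitely many lags and infinitely many parameters at each lag.

Hörmann, Kidziński and Kokoszka (2015) introduced the model. They estimated the filter by truncating, frequency by frequency, the eigenexpansion of the spectral density operator $\mathcal F_\theta$ of the input. They proved consistency under $L^4$-$m$-approximability, full rank and spectral gaps, and proposed a final prediction error (FPE) rule for the truncation level. They gave no rates, and remarked that the usual conditions on the eigenvalues of the covariance operator do not carry over cleanly to those of $\mathcal F_\theta$. We call the former the *static* eigenvalues $\gamma_m$ and the latter the *dynamic* eigenvalues $\lambda_m(\theta)$. Three questions arise. What is the smallest attainable prediction error? Which of the two sets of eigenvalues governs it? Can an FPE rule attain it?

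Pham and Panaretos (2018) obtained an upper bound on the estimation error of a Tikhonov version of the estimator. Their assumptions concern the dynamic eigenvalues, and their rate is that of static regression slowed by a bandwidth factor. Rubín and Panaretos (2020) proved consistency for sparsely observed curves. Minimax results are available for related models: see Cai and Yuan (2012) and Meister (2011) for static functional regression, Mas and Roche (2026) for the first order functional autoregression, Goldenshluger (1998) for scalar transfer functions, and Aggarwal (2026) for a logistic model with infinitely many lags and independent binary inputs. We are not aware of a published minimax result for (1.1) with a dependent, infinite dimensional input.

We answer the three questions for filters with $\sum_k(1+|k|)^{2s}\|b_k\|^2_{\mathcal S}\le R^2$, where $s>1/2$. Put $\sigma^2=E\|\varepsilon_0\|^2$ and

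$$J=\frac1{2\pi}\int_{-\pi}^{\pi}\sum_{m\ge1}\big(2\pi\lambda_m(\theta)\big)^{1/(2s)}d\theta .$$

If $\sum_m\gamma_m^{1/(2s)}<\infty$, the minimax prediction risk under Gaussian errors is asymptotic to

$$\big((2s+1)R^2\big)^{\frac1{2s+1}}\left(\frac{2s\,\sigma^2J}{(s+1)\,n}\right)^{\frac{2s}{2s+1}}.\tag{1.2}$$

In sample, this holds for all causal functions of i.i.d. sequences with finite variance and square summable autocovariances. Out of sample we need the stronger moment and dependence conditions of Assumption 2.3. Neither spectral gaps nor full rank are required.

The infinite dimension of the input therefore costs nothing in the rate, and the dynamic eigenvalues fix the constant. Whether (1.2) applies depends on the static eigenvalues. For every covariance operator that violates the summability condition, the formula fails for some input. Under Assumption 2.3, if $\gamma_m\asymp m^{-\alpha}$ with $1<\alpha<2s$, the rate is $n^{-\alpha/(\alpha+1)}$, however fast the dynamic eigenvalues decay. One FPE-tuned estimator attains (1.2), and under Assumption 2.3 it is asymptotically minimax for every configuration of eigenvalues. All results concern prediction for a fixed law of the input. We make no claim about the estimation of individual $b_k$ in norm.

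Several ingredients are classical. The shrinkage weights and the Gaussian prior are those of Pinsker (1980). Speckman (1985) combined such weights with generalized cross-validation in spline smoothing, and Goldenshluger and Tsybakov (2003) used them for random designs. For a scalar input, population eigenvalue asymptotics of the kind we need go back to Birman and Solomyak (1970); see also Lifshits and Nazarov (2017) and Pushnitski (2017). The main new step is Lemma 6.6, which gives these asymptotics for operator valued spectral densities and transfers them to the sample using only two moments.

Section 2 states the assumptions, Section 3 defines the estimator, and Section 4 contains the main results. Section 5 compares static and dynamic eigenvalues and examines lag window estimators. The proofs are in Section 6, apart from a concentration bound that is derived in the Appendix.

## 2. Model specification

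Let $H$ and $H'$ be real separable Hilbert spaces, complexified where Fourier transforms occur. The operator and Hilbert–Schmidt norms are $\|\cdot\|_{\mathcal L}$ and $\|\cdot\|_{\mathcal S}$, and $\nu_q(\xi)=(E\|\xi\|^q)^{1/q}$. In (1.1), $X_t\in H$ and $Y_t,\varepsilon_t\in H'$. We write $C_h=E[X_h\otimes X_0]$.

**Assumption 2.1.** The errors are i.i.d., centered and independent of $(X_t)$, with $\sigma^2=E\|\varepsilon_0\|^2>0$ and $E\|\varepsilon_0\|^4<\infty$.

**Assumption 2.2.** We have $X_t=f(u_t,u_{t-1},\dots)$ for a measurable $f$ and i.i.d. $u_t$. Moreover $EX_0=0$, $0<E\|X_0\|^2<\infty$ and $\sum_h\|C_h\|_{\mathcal S}^2<\infty$.

The series $\mathcal F_\theta=(2\pi)^{-1}\sum_hC_he^{-\mathrm ih\theta}$ then converges in mean square. For almost every $\theta$ its sum is a nonnegative trace class operator, with eigenvalues $\lambda_m(\theta)$. It may be unbounded in $\theta$, so some long memory inputs are allowed. We let $(v_m)$ be an orthonormal basis of $H$ consisting of eigenvectors of $C_0$, with eigenvalues $\gamma_m$. The positive eigenvalues are arranged in decreasing order.

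**Assumption 2.3.** One of the following holds.

(a) $X_t=\sum_{j\ge0}\Psi_j(u_{t-j})$ with $\sum_j\|\Psi_j\|_{\mathcal L}<\infty$, where the $u_t$ are centered elements of a separable Hilbert space and have all moments.

(b) For every $q\ge1$, $\nu_q(X_0)<\infty$ and $\nu_2\big(X_0-E[X_0\mid u_0,\dots,u_{-m+1}]\big)=O(m^{-q})$.

Condition (b) holds for $L^2$-$m$-approximable sequences (Hörmann and Kokoszka, 2010) that have all moments and whose approximation errors decay faster than any power.

For $s>1/2$ and $R>0$, let

$$\Theta(s,R)=\Big\{b=(b_k):\ \sum_k(1+|k|)^{2s}\|b_k\|_{\mathcal S}^2\le R^2\Big\}.$$

These filters satisfy $\sum_k\|b_k\|_{\mathcal S}<\infty$. The class restricts only the decay in the lag, and does not tie the $b_k$ to any eigenfunctions of the input.

Set $X_t^\circ=X_t$ for $1\le t\le n$ and $X_t^\circ=0$ otherwise. For a filter $b$ with frequency response $B_\theta=\sum_kb_ke^{-\mathrm ik\theta}$, define

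$$\|b\|_n^2=\frac1n\sum_{t=1}^n\Big\|\sum_kb_k(X^\circ_{t-k})\Big\|^2,\qquad 
\|b\|_{\mathcal F}^2=E\Big\|\sum_kb_k(X_{-k})\Big\|^2=\int_{-\pi}^\pi\operatorname{tr}(B_\theta\mathcal F_\theta B_\theta^*)\,d\theta .$$

The *in-sample* and *out-of-sample* losses of an estimator $\tilde b$ are

$$\frac1n\sum_{t=1}^n\Big\|\sum_k\tilde b_k(X^\circ_{t-k})-\sum_kb_k(X_{t-k})\Big\|^2\qquad\text{and}\qquad\|\tilde b-b\|_{\mathcal F}^2 .$$

The second is evaluated by the integral above. It is the excess prediction error on an independent copy of the process.

Let $M_n^{\rm in}$ and $M_n^{\rm out}$ be the corresponding minimax risks over $\Theta(s,R)$ when the errors are Gaussian with a covariance operator $\Gamma$ of trace $\sigma^2$. The competing estimators may use $s$, $R$, $\Gamma$ and the law of the input.

## 3. Construction of the estimator

We take principal components of the whole lagged input, discounting distant lags. Let $\ell=\lceil\log n\rceil$ and $d=\lfloor n/\ell\rfloor$. For $r\ge1/2$, define the $n\times n$ matrix

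$$K_r(t,t')=\frac1n\sum_{|k|<n}(1+|k|)^{-2r}\langle X^\circ_{t-k},X^\circ_{t'-k}\rangle .$$

Denote its eigenvalues by $\hat\mu_1\ge\dots\ge\hat\mu_n$ and its orthonormal eigenvectors by $\hat e_j$. For $\kappa>0$, put

$$A_{r,\kappa}=\sum_j\big(1-\bar\kappa\hat\mu_j^{-1/2}\big)_+\,\hat e_j\hat e_j^{\top},\qquad\bar\kappa=\max\big(\kappa,\hat\mu_{d+1}^{1/2}\big).$$

This matrix has rank at most $d$. It acts in the obvious way on $\mathbf Y=(Y_1,\dots,Y_n)\in(H')^n$. Let $\widehat A$ minimize

$$\mathrm{FPE}(A)=\frac n{(n-\operatorname{tr}A)^2}\,\|\mathbf Y-A\mathbf Y\|^2\tag{3.1}$$

among the $A_{r,\kappa}$ with $r\in\{\frac12+i/\ell^2:0\le i\le\ell^3\}$ and $\kappa\in\{e^{-i/\ell}:0\le i\le\ell^2\}$. This is the criterion of Hörmann et al. (2015), with the number of components replaced by $\operatorname{tr}A$. It coincides with the generalized cross-validation score of Craven and Wahba (1979).

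It remains to turn the fitted values into a filter. Let

$$\mathcal C_n=\Big\{c:\ c_k=0\text{ for }|k|\ge n,\quad |c|^2:=\sum_k(1+|k|)\|c_k\|_{\mathcal S}^2\le\ell\Big\}.$$

We define $\hat b$ as the minimizer over $\mathcal C_n$ of

$$\sum_{t=1}^n\Big\|(\widehat A\mathbf Y)_t-\sum_kc_k(X^\circ_{t-k})\Big\|^2\tag{3.2}$$

that has the smallest $|c|$. It exists because $\mathcal C_n$ is convex and weakly compact. The estimator depends on nothing but the data. We denote its maximal risks over $\Theta(s,R)$, under errors satisfying Assumption 2.1, by $U_n^{\rm in}$ and $U_n^{\rm out}$.

## 4. Optimality of the estimator

Fix $s>1/2$ and $R>0$, and consider the condition

$$\sum_m\gamma_m^{1/(2s)}<\infty.\tag{4.1}$$

**Theorem 4.1.**

(a) *Suppose that Assumptions 2.1 and 2.2 and condition (4.1) hold. Then $0<J\le\sum_m\gamma_m^{1/(2s)}$, and both $M_n^{\rm in}$ and $U_n^{\rm in}$ are asymptotic to (1.2).*

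(b) *If Assumption 2.3 holds as well, the same is true of $M_n^{\rm out}$ and $U_n^{\rm out}$.*

(c) *Every nonnegative trace class operator whose eigenvalues violate (4.1) is the covariance operator of a Gaussian input with the following properties. It satisfies Assumption 2.2, $\mathcal F_\theta$ has rank one, $J<\infty$, and*

$$\limsup_n n^{2s/(2s+1)}M_n^{\rm in}=\limsup_n n^{2s/(2s+1)}M_n^{\rm out}=\infty .$$

To go beyond (4.1), put $w_k=(1+|k|)^{-s}$. Let $\mu_1\ge\mu_2\ge\dots$ be the positive eigenvalues of the trace class block operator $T=(w_kw_lC_{l-k})_{k,l\in\mathbb Z}$, and set

$$P_n=\inf_{\kappa>0}\Big\{R^2\kappa^2+\frac{\sigma^2}n\sum_j\big(1-\kappa\mu_j^{-1/2}\big)_+^2\Big\}.\tag{4.2}$$

**Theorem 4.2.** *Under Assumptions 2.1–2.3,*

$$M_n^{\rm in}\sim M_n^{\rm out}\sim U_n^{\rm in}\sim U_n^{\rm out}\sim P_n .$$

*If in addition $\gamma_m\asymp m^{-\alpha}$, with $\alpha>1$ and $\alpha\ne2s$, then*

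$$P_n\asymp n^{-1/\left(1+\max\{1/(2s),\,1/\alpha\}\right)}.\tag{4.3}$$

For causal filters, restrict the class and the estimator to lags $k\ge0$. The proofs are unchanged, and $J$ is replaced by $J/2$ in (1.2).

## 5. Assessment of the spectral approach

### 5.1. Static and dynamic eigenvalues

Formula (1.2) says that the input is asymptotically as difficult as a scalar white noise of variance $J^{2s}$. For a scalar input, $J^{2s}$ is a power mean of $2\pi\mathcal F_\theta$. It decreases from the variance of $X_0$ to Kolmogorov's one-step prediction variance as $s$ goes from $1/2$ to infinity.

For uncorrelated curves, $J=\sum_m\gamma_m^{1/(2s)}$. Hence, among the inputs of Theorem 4.1(a) with a given covariance operator, white noise is least favorable.

The next example shows that the dynamic eigenvalues do not determine the rate, even under the assumptions of Hörmann et al. (2015).

**Example 5.1.** Let $3<\alpha<2s$, let $(e_j)$ be an orthonormal basis, and put $a=\sum_{j\ge1}j^{-\alpha/2}e_j$. Take independent i.i.d. sequences $\zeta_t\sim N(0,1)$ and $\xi_t\sim N(0,\Sigma)$, where $\Sigma=\operatorname{diag}(2^{-j})$. Set

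$$X_t'=\xi_t+\zeta_ta,\qquad X_t=\xi_t+\sum_{j\ge1}j^{-\alpha/2}\zeta_{t-j}e_j .$$

Both inputs are $L^4$-$m$-approximable and satisfy Assumption 2.3(a). The first has spectral density $(\Sigma+a\otimes a)/(2\pi)$. The spectral density of the second is its conjugate by the unitary operator $\operatorname{diag}(e^{-\mathrm ij\theta})$. The dynamic eigenvalues therefore agree at every frequency. They are positive and simple, and by interlacing they decay geometrically.

The static eigenvalues of $X'$ also decay geometrically, while those of $X$ are $2^{-j}+j^{-\alpha}$. The minimax rates are thus $n^{-2s/(2s+1)}$ for $X'$ and $n^{-\alpha/(\alpha+1)}$ for $X$.

### 5.2. Lag window estimators

Informally, the proof of Lemma 6.6 shows that the $m$th dynamic component at frequency $\theta$ should be followed over a number of lags proportional to $\lambda_m(\theta)^{1/(2s)}$. A lag window estimator uses one window for all components. To measure the cost of this, take $H'=\mathbb R$ and consider

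$$\widetilde B_\theta=\Big(\sum_{|h|<n}\omega_\theta(h)\,\widehat C_h^{YX}e^{-\mathrm ih\theta}\Big)\circ A_\theta,\qquad\widehat C^{YX}_h=\frac1n\sum_{t=1}^nY_t\langle\,\cdot\,,X^\circ_{t-h}\rangle .\tag{5.1}$$

Here the weights $\omega_\theta(h)$ and the operators $A_\theta$ are nonrandom, bounded and measurable in $\theta$. They may depend on $n$.

**Proposition 5.1.** *Suppose that Assumptions 2.1 and 2.2 hold and that the $X_t$ are i.i.d., with $\gamma_m\asymp m^{-\alpha}$. There is a $c>0$ such that the maximal out-of-sample risk over $\Theta(s,R)$ of every estimator (5.1) is at least*

$$c\,n^{-1/\left(1+1/(2s)+1/\alpha\right)} .$$

The maximum in (4.3) has become a sum. The proposition covers spectral truncation and Tikhonov regularization of the true $\mathcal F_\theta$, with arbitrary deterministic, frequency dependent tuning. It does not cover estimated $A_\theta$.

## 6. Proofs

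Put $p=1/(2s)$, $\rho_n=n^{-2s/(2s+1)}$ and $\eta=1/(8s+4)$, so that $\ell\,n^{2\eta-1}=o(\rho_n)$. The constants $c,C$ do not depend on $n$ or on $b\in\Theta(s,R)$, and $n$ is assumed large.

On $\mathcal H=\bigoplus_{k\in\mathbb Z}H$, define $Z:\mathcal H\to L^2(P)$ and $\widetilde Z,\widehat Z:\mathcal H\to\mathbb R^n$ by

$$Zx=\sum_kw_k\langle x_k,X_{-k}\rangle,\qquad(\widetilde Zx)_t=n^{-1/2}\sum_kw_k\langle x_k,X_{t-k}\rangle ,$$

with $X^\circ$ in place of $X$ for $\widehat Z$. Then $Z^*Z=E\widetilde Z^*\widetilde Z=T$ and $\widehat Z\widehat Z^*=K_s$.

We identify $b\in\Theta(s,R)$ with $\beta=(b_k/w_k)\in\mathcal H\otimes H'$, so that $\|\beta\|\le R$. Operators act on the first tensor factor. The model becomes

$$\mathbf Y=\mathbf f+\boldsymbol\varepsilon,\qquad\mathbf f=\sqrt n\,\widetilde Z\beta .$$

Let $\varphi:[0,\infty)\to[0,1]$ be nondecreasing and 1-Lipschitz, with $\varphi(0)=0$. For a Hilbert–Schmidt operator $A$ with singular values $\varsigma_j(A)$, put

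$$Q_\varphi(A)=\sum_j\varphi(\varsigma_j(A))^2 .$$

We write $Q_1$ when $\varphi(x)=(1-1/x)_+$ and $Q_2$ when $\varphi(x)=x/\sqrt{1+x^2}$. The sum in (4.2) is $Q_1(Z/\kappa)$.

### 6.1. Auxiliary lemmas

Assumptions 2.1 and 2.2 are in force.

**Lemma 6.1.** *We have $\sup_{b\in\Theta(s,R)}E\|(\widetilde Z-\widehat Z)\beta\|^2=o(\rho_n)$. If $\sup_\theta\|\mathcal F_\theta\|_{\mathcal L}<\infty$, then every filter $c$ with $|c|<\infty$ satisfies*

$$\big|(E\|c\|_n^2)^{1/2}-\|c\|_{\mathcal F}\big|\le Cn^{-1/2}|c| .$$

**Proof.** The $t$th coordinate of $\sqrt n(\widetilde Z-\widehat Z)\beta$ is the output of the part $b'$ of $b$ that reaches outside the sample. Its lags satisfy $|k|\ge j:=\min(t,n+1-t)$. Since $\int\|\mathcal F_\theta\|_{\mathcal L}^2d\theta<\infty$, the Cauchy–Schwarz inequality gives

$$\|b'\|_{\mathcal F}^2\le C\Big(\int\|B'_\theta\|_{\mathcal S}^4d\theta\Big)^{1/2}\le C\sum_k\|b_k'\|_{\mathcal S}\Big(\sum_k\|b'_k\|_{\mathcal S}^2\Big)^{1/2}\le Cj^{1/2-2s}.$$

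The average over $t$ is $O(n^{1/2-2s}+\ell/n)$. This is $o(\rho_n)$, because $2s-\frac12>\frac{2s}{2s+1}$ for $s>\frac12$.

For the second claim, use $\|c'\|_{\mathcal F}^2\le C\sum_k\|c_k'\|_{\mathcal S}^2$ and note that lag $k$ reaches outside the sample for at most $|k|$ values of $t$. □

The next lemma is an oracle inequality in the spirit of Li (1987). Write $L_A=\|A\mathbf Y-\mathbf f\|^2$ and

$$r_A=E[L_A\mid X]=\|(I-A)\mathbf f\|^2+\sigma^2\operatorname{tr}A^2 .$$

**Lemma 6.2.** *With the minimum taken over the candidates in (3.1),*

$$E[L_{\widehat A}\mid X]\le(1+C/\ell)\min_Ar_A+C\ell^6 .$$

**Proof.** Condition on the whole input. Let $a=\operatorname{tr}A$, $g=(1-a/n)^{-2}$, $N=\|\boldsymbol\varepsilon\|^2-n\sigma^2$ and

$$\Delta_A=\langle\boldsymbol\varepsilon,(I-A)\mathbf f\rangle-\big(\langle\boldsymbol\varepsilon,A\boldsymbol\varepsilon\rangle-\sigma^2a\big).$$

Expanding the residual sum of squares gives

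$$\chi_A:=n\,\mathrm{FPE}(A)-\|\boldsymbol\varepsilon\|^2=gL_A+2g\Delta_A+\sigma^2\{n(g-1)-2ga\}+(g-1)N .$$

We have $0\le A\le I$ and $\operatorname{rank}A\le n/\ell$. Hence $g-1\le Ca/n\le C/\ell$ and $a^2/n\le\operatorname{tr}A^2/\ell\le Cr_A/\ell$. The last two terms of $\chi_A$ are therefore bounded in absolute value by

$$C(a^2+N^2)/n\le C(r_A/\ell+N^2/n).$$

For a symmetric matrix $B$ we have $\operatorname{Var}\langle\boldsymbol\varepsilon,B\boldsymbol\varepsilon\rangle\le C\operatorname{tr}B^2$, and for a vector $x$ we have $\operatorname{Var}\langle\boldsymbol\varepsilon,x\rangle\le\sigma^2\|x\|^2$. It follows that $E\Delta_A^2+E(L_A-r_A)^2\le Cr_A$. There are $O(\ell^5)$ candidates, and $(x-y)_+\le x^2/(4y)$ for $y>0$. So

$$\Xi=N^2/n+\max_A\big(|\Delta_A|+|L_A-r_A|-r_A/\ell\big)_+$$

has expectation $O(\ell^6)$. For every candidate,

$$|\chi_A-r_A|+|L_A-r_A|\le C(r_A/\ell+\Xi).$$

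Since $\widehat A$ minimizes $\chi_A$, we obtain $L_{\widehat A}\le(1+C/\ell)\min_Ar_A+C\Xi$. □

**Lemma 6.3.** *For deterministic $\kappa_n\in[1/n,1/2]$, both $U_n^{\rm in}$ and $\sup_{b\in\Theta(s,R)}E\|\hat b-b\|_n^2$ are at most*

$$(1+o(1))\Big\{R^2\kappa_n^2+\frac{\sigma^2}nEQ_1(\widehat Z/\kappa_n)\Big\}+o(\rho_n).$$

**Proof.** Let $r$ be the largest grid point not exceeding $s$. Then $K_r\le e^{2/\ell}K_s$. Choose a grid point $\kappa\in[e^{1/\ell}\kappa_n,e^{2/\ell}\kappa_n]$ and set $A=A_{r,\kappa}$. Then $\operatorname{tr}A^2\le Q_1(\widehat Z/\kappa_n)$.

Since $\Theta(s,R)\subset\Theta(r,R)$ and $\|(I-A)K_r^{1/2}\|_{\mathcal L}\le\bar\kappa$, we have $\|(I-A)\widehat Z\beta\|\le R\bar\kappa$. Moreover,

$$E\bar\kappa^2\le\kappa^2+\frac{E\operatorname{tr}K_r}{d+1}\le\kappa^2+\frac{C\ell}n .$$

Lemmas 6.1 and 6.2 now give the asserted bound for $E\|n^{-1/2}\widehat A\mathbf Y-\widehat Z\beta\|^2$.

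Step (3.2) projects $n^{-1/2}\widehat A\mathbf Y$ onto a closed convex set, which contains $\widehat Z\beta$ once $\ell\ge R^2$. This does not increase the distance to $\widehat Z\beta$, so the bound holds for $E\|\hat b-b\|_n^2$. By Lemma 6.1 it also holds for $U_n^{\rm in}$. □

**Lemma 6.4.** *Let $0<\delta<1$, and let $V\ge0$ be a nonzero deterministic finite rank operator on $\mathcal H$ with $\sigma^2\operatorname{tr}V\le(1-\delta)^2R^2$. Then*

$$M_n^{\rm in}\ge\frac{\sigma^2}nEQ_2(\sqrt n\,\widetilde ZV^{1/2})-Ce^{-c/\|V\|_{\mathcal L}},\qquad 
M_n^{\rm out}\ge\frac{\sigma^2}nQ_2(\sqrt n\,ZV^{1/2})-Ce^{-c/\|V\|_{\mathcal L}},$$

*where $c,C$ depend only on $\delta$, $R$, $\sigma$ and $\operatorname{tr}T$.*

**Proof.** Reveal the whole input to the statistician. Both losses have the form $\|g-A\beta\|^2$, where $g$ depends on the data and $A$ is $\widetilde Z$ or $Z$. Projecting $g$ onto the ball of radius $R\|A\|_{\mathcal L}$ does not increase the loss on $\Theta(s,R)$, so we may assume that $g$ lies in this ball.

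Draw $\beta\sim N(0,V\otimes\Gamma)$ independently of the input and the errors. In an eigenbasis of $\Gamma$, the model splits into independent Gaussian linear models. The posterior covariance is

$$V^{1/2}\big(I+nV^{1/2}\widetilde Z^*\widetilde ZV^{1/2}\big)^{-1}V^{1/2}\otimes\Gamma .$$

For $A=\widetilde Z$, the Bayes risk therefore equals the first main term. For $A=Z$, it is at least the second main term, by operator convexity of the inverse and $E\widetilde Z^*\widetilde Z=T$.

It remains to discard the event $\|\beta\|>R$. Since $E\|\beta\|\le(1-\delta)R$, Gaussian concentration bounds its probability by $\exp\{-\delta^2R^2/(2\sigma^2\|V\|_{\mathcal L})\}$. On this event the loss is at most $4\|A\|_{\mathcal L}^2\|\beta\|^2$. Now use the independence of $A$ and $\beta$, the bounds $E\|A\|_{\mathcal L}^2\le\operatorname{tr}T$ and $E\|\beta\|^4\le3R^4$, and the Cauchy–Schwarz inequality. □

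### 6.2. Eigenvalue asymptotics

We use the following standard inequalities (Bhatia, 1997), which extend to compact operators by approximation. First, $\varsigma_{j+r}(A+B)\le\varsigma_j(A)$ if $\operatorname{rank}B\le r$. Second,

$$\sum_j\big(\varsigma_j(A)-\varsigma_j(B)\big)^2\le\|A-B\|_{\mathcal S}^2,\qquad 
\sum_j\big|\varsigma_j(A)^2-\varsigma_j(B)^2\big|\le\|A^*A-B^*B\|_1,\tag{6.1}$$

where $\|\cdot\|_q$ is the Schatten norm. Third, $\|\cdot\|_q^{\min(q,1)}$ is subadditive for every $q>0$.

**Lemma 6.5.** *Let $A,B$ be Hilbert–Schmidt operators from $\mathcal H$ into the same space, let $(e_i)$ be an orthonormal basis of $\mathcal H$, and let $\|\Omega\|_{\mathcal L}\le1$. Then*

$$\big|Q_\varphi(A\Omega)^{1/2}-Q_\varphi(B\Omega)^{1/2}\big|^2\le2\sum_i\min\{1,\|(A-B)e_i\|^2\}.$$

**Proof.** Write $A-B=E_1+E_2$, where $E_1$ retains the $r$ columns $(A-B)e_i$ of norm greater than one. Adding $E_1\Omega$ changes $Q_\varphi$ by at most $r$, and hence changes its square root by at most $\sqrt r$. By (6.1), adding $E_2\Omega$ changes the square root by at most $\|E_2\|_{\mathcal S}$. □

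**Lemma 6.6.** *Suppose that Assumption 2.2 and (4.1) hold. Put $c_\varphi=2\int_0^\infty\varphi(x^{-s})^2dx$ and $L=\kappa^{-1/s}$.*

(i) *We have $J\le\sum_m\gamma_m^p$, and $Q_\varphi(Z/\kappa)/L\to c_\varphi J$ as $\kappa\to0$.*

(ii) *Let $\kappa=\kappa_n\to0$ with $L=o(\sqrt n)$, and let $\Omega=\Omega_n$ be deterministic contractions. Then*

$$E\big|Q_\varphi(\widehat Z\Omega/\kappa)^{1/2}-Q_\varphi(Z\Omega/\kappa)^{1/2}\big|^2=o(L),$$

*and the same holds with $\widetilde Z$ in place of $\widehat Z$.*

**Proof.** *Step 1: continuity of $J$.* Let $\xi_t$ be a centered, square integrable, $H$-valued function of $(u_t,u_{t-1},\dots)$, the same function for all $t$. Put

$$[\xi]=\sum_m\big(E\langle\xi_0,v_m\rangle^2\big)^p .$$

For $j\ge0$, define $a_j:H\to L^2(P)$ by

$$a_jv=E[\langle\xi_j,v\rangle\mid u_0,u_{-1},\dots]-E[\langle\xi_j,v\rangle\mid u_{-1},u_{-2},\dots],$$

and set $a_j=0$ for $j<0$. The tail $\sigma$-field of the $u_t$ is trivial, so the martingale decomposition gives $E[\xi_h\otimes\xi_0]=\sum_ja_{j+h}^*a_j$. Thus $\xi$ has spectral density $\Phi_\theta^*\Phi_\theta/(2\pi)$, where $\Phi_\theta=\sum_ja_je^{\mathrm ij\theta}$ converges in mean square in the Hilbert–Schmidt norm.

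The function $\Phi$ is linear in $\xi$, and $J(\xi)=(2\pi)^{-1}\int\|\Phi_\theta\|_{2p}^{2p}\,d\theta$. Hence $J^{\min(1,s)}$ is subadditive. For $B\ge0$, concavity gives $\operatorname{tr}B^p\le\sum_m\langle Bv_m,v_m\rangle^p$. Jensen's inequality in $\theta$ then yields $J(\xi)\le[\xi]$. In particular $J\le\sum_m\gamma_m^p$, and $J(X')\to J(X)$ whenever $[X-X']\to0$.

*Step 2: reduction to simple inputs.* Apply Lemma 6.5 with the basis $e_{k,m}$ that has $v_m$ at lag $k$ and zero elsewhere. For all $x\ge0$ we have $\sum_k\min(1,w_k^2x)\le Cx^p$. Let $A$ be any of $Z,\widetilde Z,\widehat Z$, and let $A'$ be the same operator built from another input $X'$ of the type in Step 1. By Jensen's inequality,

$$E\big|Q_\varphi(A\Omega/\kappa)^{1/2}-Q_\varphi(A'\Omega/\kappa)^{1/2}\big|^2\le CL\,[X-X'] .\tag{6.2}$$

The constant depends only on $s$.

By (4.1), we can make $[X-X']$ arbitrarily small with an $X'_t$ that is bounded, lies in $\operatorname{span}(v_1,\dots,v_M)$, and depends on finitely many of the $u_{t-j}$. Indeed, discard the scores with $m>M$ and approximate the others in $L^2$. In view of (6.2) and Step 1, we may assume that $X$ itself has this form. From here on, constants may depend on it.

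*Step 3: truncation of the lags.* For $a>1$, let $\Pi$ be the projection onto the $e_{k,m}$ with $m\le M$ and $L/a\le|k|\le aL$. By Lemma 6.5, replacing $A$ by $A\Pi$ changes $Q_\varphi(A\Omega/\kappa)^{1/2}$ by an amount whose mean square is at most $C(1+L/a+La^{1-2s})$. So we can work with $A\Pi$ for fixed $a$, and let $a\to\infty$ at the end.

*Step 4: proof of (i).* We use the moment method of Kac, Murdock and Szegő (1953). The matrix $T'=\Pi T\Pi/\kappa^2$ is block banded, and its bandwidth and norm are bounded as $\kappa\to0$. On its index set, $w_k/\kappa=|k/L|^{-s}+O(1/L)$.

Fix an integer $i\ge0$. For all but $O(1)$ lags $k$, the $k$th diagonal block of $(T')^i$ has trace

$$|k/L|^{-2si}\,\frac1{2\pi}\int_{-\pi}^\pi\operatorname{tr}(2\pi\mathcal F_\theta)^i\,d\theta+O(1/L),$$

where $\mathcal F_\theta$ is viewed as an $M\times M$ matrix. Summing over $k$, we obtain for every polynomial $g$

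$$\frac1L\operatorname{tr}g(T')\to\int_{1/a\le|x|\le a}\frac1{2\pi}\int_{-\pi}^\pi\sum_{m\le M}g\big(2\pi\lambda_m(\theta)|x|^{-2s}\big)\,d\theta\,dx .$$

By the Weierstrass theorem this extends to $g(y)=\varphi(\sqrt y)^2$. For this $g$ we have $\int_{\mathbb R}g(y|x|^{-2s})\,dx=c_\varphi y^p$. The limit therefore tends to $c_\varphi J$ as $a\to\infty$.

*Step 5: proof of (ii).* Each entry of $\Delta=\Pi(\widehat Z^*\widehat Z-T)\Pi/\kappa^2$ is a bounded multiple of the error of a sample covariance. Its bias is $O(L/n)$. Its variance is $O(1/n)$ uniformly in the lags $k,l$, because each bounded product $\langle X_{t-k},v_m\rangle\langle X_{t-l},v_{m'}\rangle$ is uncorrelated with all but $O(1)$ of its time shifts.

There are $O(L^2)$ entries and $L=o(\sqrt n)$, so $E\|\Delta\|_{\mathcal S}^2\to0$. As $\Delta$ has rank $O(L)$, we get $E\|\Omega^*\Delta\Omega\|_1=o(\sqrt L)$. The claim now follows from the second inequality in (6.1) and

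$$|\varphi(x)-\varphi(y)|^2\le|x-y|^2\le|x^2-y^2| .$$

The argument for $\widetilde Z$ is the same, with no bias. □

### 6.3. Proofs of Theorems 4.1 and 4.2 and Proposition 5.1

We first set up Pinsker's prior, using only Assumption 2.2. For $\kappa>0$, let $h_j=(1-\kappa\mu_j^{-1/2})_+$. Let $V(\kappa)$ have the eigenvectors of $T$ and the eigenvalues $h_j(1-h_j)/(n\kappa^2)$. Then

$$\|V(\kappa)\|_{\mathcal L}\le\frac1{4n\kappa^2},\qquad Q_2\big(\sqrt nZV(\kappa)^{1/2}\big)=\sum_jh_j=Q_1(Z/\kappa)+n\kappa^2\operatorname{tr}V(\kappa).\tag{6.3}$$

The function minimized in (4.2) has derivative $2\kappa\{R^2-\sigma^2\operatorname{tr}V(\kappa)\}$, and $\operatorname{tr}V(\kappa)$ decreases continuously from $\infty$ to $0$. Its minimizer $\kappa_n^*$ thus satisfies $\sigma^2\operatorname{tr}V(\kappa_n^*)=R^2$. Since the sum in (4.2) is finite for each $\kappa$, we have $P_n\to0$ and $\kappa_n^*\to0$.

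Fix $\delta\in(0,1)$, and put $\kappa_n'=\max(\kappa_n^*,n^{\eta-1/2})$ and $V_n=(1-\delta)^2V(\kappa_n')$. Then $V_n$ is admissible in Lemma 6.4, and $\|V_n\|_{\mathcal L}\le n^{-2\eta}$. Using (6.3) and $Q_2(xA)\ge x^2Q_2(A)$ for $0\le x\le1$, we find in either case of the maximum that

$$\frac{\sigma^2}nQ_2(\sqrt nZV_n^{1/2})\ge(1-\delta)^2P_n-R^2n^{2\eta-1}.\tag{6.4}$$

Restricting $Z$ to the span of the $e_{k,1}$ does not increase its singular values. Lemma 6.6(i), applied to the first score of the input, therefore gives $Q_1(Z/\kappa)\ge c\kappa^{-1/s}$ for small $\kappa$. Together with Lemma 6.4 and (6.4), and letting $\delta\to0$, this yields

$$P_n\ge c\rho_n,\qquad M_n^{\rm out}\ge(1-o(1))P_n.\tag{6.5}$$

Gaussian errors satisfy Assumption 2.1, so every upper bound proved below for $\hat b$ also bounds the corresponding minimax risk.

*Proof of Theorem 4.1(a).* We have $J>0$ because $\int\operatorname{tr}\mathcal F_\theta\,d\theta=E\|X_0\|^2>0$. For $Q_1$, the constant in Lemma 6.6 is

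$$c_\varphi=2\int_0^1(1-x^s)^2dx=\frac{4s^2}{(s+1)(2s+1)} .$$

Lemma 6.6(i) gives

$$P_n\sim\inf_{\kappa>0}\Big\{R^2\kappa^2+\frac{\sigma^2c_\varphi J}n\kappa^{-1/s}\Big\}=(2s+1)R^2\Big(\frac{\sigma^2c_\varphi J}{2sR^2n}\Big)^{2s/(2s+1)},$$

which is (1.2). From $Q_1(Z/\kappa_n^*)\le nP_n/\sigma^2$ we get $(\kappa_n^*)^{-1/s}=O(n^{1/(2s+1)})=o(\sqrt n)$. In particular, $\kappa_n'=\kappa_n^*$ eventually.

Lemma 6.6(ii) with $\Omega=I$ shows that $EQ_1(\widehat Z/\kappa_n^*)\sim Q_1(Z/\kappa_n^*)$. Lemma 6.3 then gives $U_n^{\rm in}\le(1+o(1))P_n$.

For the lower bound, apply Lemma 6.6(ii) with $\Omega=\kappa_n^*(nV_n)^{1/2}$, which is a contraction by (6.3). In view of (6.4), it gives

$$EQ_2(\sqrt n\widetilde ZV_n^{1/2})\sim Q_2(\sqrt nZV_n^{1/2}).$$

Lemma 6.4 now yields $\liminf M_n^{\rm in}/P_n\ge(1-\delta)^2$, and $\delta$ is arbitrary. □

*Proof of Theorem 4.2.* Lemma A.1 provides numbers $\delta_n\to0$ and events $\mathcal E_n$ with $P(\mathcal E_n^c)=O(n^{-2})$. On $\mathcal E_n$, all filters $c$ supported on $|k|<n$ satisfy

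$$\big|\|c\|_n-\|c\|_{\mathcal F}\big|\le\delta_n\|c\|_{\mathcal F}+n^{\eta-1/2}|c| .\tag{6.6}$$

The operator $\widehat Z$ involves only these lags, and $s>1/2$. By the min–max principle, on $\mathcal E_n$,

$$\varsigma_j(\widehat Z)\le(1+\delta_n)\varsigma_j(Z)+n^{\eta-1/2}.$$

Take $\kappa_n=(1+\delta_n)\kappa_n^*+n^{\eta-1/2}$. Then $\varsigma_j(\widehat Z)/\kappa_n\le\max\{\varsigma_j(Z)/\kappa_n^*,1\}$, and so $Q_1(\widehat Z/\kappa_n)\le Q_1(Z/\kappa_n^*)$ on $\mathcal E_n$. Off this event, $Q_1(\widehat Z/\kappa_n)\le n$. By Lemma 6.3 and (6.5), both $U_n^{\rm in}$ and $\sup_bE\|\hat b-b\|_n^2$ are at most $(1+o(1))P_n$.

Now let $\tilde b$ be any estimator with values in $\mathcal C_n$. Under Assumption 2.3 the spectral density is bounded, so the part of $b$ at lags $|k|\ge n$ has squared $\mathcal F$-norm $O(n^{-2s})$. The remaining part $c$ of $\tilde b-b$ satisfies $|c|\le2\sqrt\ell$. We use (6.6) on $\mathcal E_n$, and $\|c\|_{\mathcal F}^2\le C\ell$ off it. Uniformly in $\tilde b$ and $b$, this gives

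$$E\|\tilde b-b\|_{\mathcal F}^2\le(1+o(1))E\|\tilde b-b\|_n^2+o(\rho_n).\tag{6.7}$$

Hence $U_n^{\rm out}\le(1+o(1))P_n$.

The fitted values of an arbitrary estimator can be projected as in (3.2), which produces an estimator with values in $\mathcal C_n$. Lemma 6.1 and (6.7) then show that $M_n^{\rm out}\le(1+o(1))M_n^{\rm in}+o(\rho_n)$. Combined with (6.5), this proves the first assertion.

For $\alpha>2s$, relation (4.3) follows from the evaluation of $P_n$ in the previous proof. For $\alpha<2s$, Lemma 6.5 with $B=0$ gives

$$Q_1(Z/\kappa)\le2\sum_{k,m}\min(1,w_k^2\gamma_m/\kappa^2)\le C\kappa^{-2/\alpha}\sum_kw_k^{2/\alpha}\le C\kappa^{-2/\alpha}.$$

The compression of $T$ to lag zero is $C_0$, so $\mu_m\ge\gamma_m$, and $Q_1(Z/\kappa)\ge c\kappa^{-2/\alpha}$ for small $\kappa$. Thus $P_n\asymp n^{-\alpha/(\alpha+1)}$. □

*Proof of Theorem 4.1(b) and (c).* Part (b) follows from part (a) and Theorem 4.2.

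For (c), let $(\gamma_m,v_m)$ be the eigenpairs with $\gamma_m>0$, and let the $\zeta_t$ be i.i.d. standard normal. For distinct integers $d_m\ge0$, chosen below, set

$$X_t=\sum_m\gamma_m^{1/2}\zeta_{t-d_m}v_m .$$

This input has the prescribed covariance operator. The operator $2\pi\mathcal F_\theta$ has rank one, with eigenvalue $\sum_m\gamma_m$. So Assumption 2.2 holds and $J<\infty$.

Split the indices into consecutive finite blocks $G_i$ with $\sum_{m\in G_i}\gamma_m^p\ge i$. Let $X^{(i)}$ be Gaussian white noise with covariance $\sum_{m\in G_i}\gamma_mv_m\otimes v_m$, so that $J(X^{(i)})\ge i$. Apply the proof of (a) to $X^{(i)}$, with $\delta=1/2$. For a sufficiently large sample size $n_i\ge i$, it provides an admissible $V$ with $\|V\|_{\mathcal L}\le n_i^{-2\eta}$ for which both main terms of Lemma 6.4 exceed $c(i/n_i)^{2s/(2s+1)}$. Here $c$ does not depend on $i$. The operator $T$ of $X^{(i)}$ is diagonal, so $V$ is supported on the $e_{k,m}$ with $m\in G_i$ and $|k|\le L_i$, for some integer $L_i$.

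Choose the $d_m$, $m\in G_i$, to be distinct multiples of $n_i+2L_i$ that exceed all earlier delays. The scores $\langle X_t,v_m\rangle$ with $m\in G_i$ and $-L_i<t\le n_i+L_i$ then have the same joint law as those of $X^{(i)}$. The two main terms are therefore the same for $X$ as for $X^{(i)}$. The remainder in Lemma 6.4 is at most $C\exp(-cn_i^{2\eta})$, with constants independent of $i$. Letting $i\to\infty$ completes the proof. □

*Proof of Proposition 5.1.* Let $U$ be the maximal risk. Put $\bar\omega_\theta(h)=(1-|h|/n)_+\,\omega_\theta(h)$ and $g_\theta(m)=\gamma_m\langle A_\theta v_m,v_m\rangle$, and write $\operatorname{av}$ for the average over $\theta$.

Consider the filter whose only nonzero coefficient is $b_h=Rw_h\langle\cdot,v_m\rangle$. The squared bias at this filter and the variance at $b=0$ give, respectively,

$$U\ge R^2w_h^2\gamma_m\operatorname{av}|1-\bar\omega_\theta(h)g_\theta(m)|^2,\qquad U\ge\frac{\sigma^2}n\sum_{h,m}\operatorname{av}|\bar\omega_\theta(h)g_\theta(m)|^2 .$$

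We may assume that $U$ is smaller than a fixed small constant. Then at least $cU^{-1/(2s)-1/\alpha}$ pairs $(h,m)$ satisfy both $R^2w_h^2\gamma_1\ge100U$ and $R^2\gamma_m\ge100U$.

For such a pair, apply the first bound to $(h,1)$, $(0,m)$ and $(0,1)$. By Markov's inequality, the three products $\bar\omega_\theta(h)g_\theta(1)$, $\bar\omega_\theta(0)g_\theta(m)$ and $\bar\omega_\theta(0)g_\theta(1)$ all lie within $1/2$ of $1$ on at least half of the frequencies. At those frequencies $|\bar\omega_\theta(h)g_\theta(m)|\ge1/6$. The second bound now gives $U\ge cU^{-1/(2s)-1/\alpha}/n$. □

## A. Appendix

### A.1. Comparison of the sample and population norms

**Lemma A.1.** *Under Assumptions 2.2 and 2.3, there are numbers $\delta_n\to0$ such that, with probability $1-O(n^{-2})$, inequality (6.6) holds for all filters supported on $|k|<n$.*

The filter may be as long as the sample, so the rows of the design cannot be split into nearly independent blocks. We instead treat the Gram operator as a quadratic form in the innovations, as is done for random circulant matrices; see Rauhut (2010) and Krahmer, Mendelson and Rauhut (2014).

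**Lemma A.2.** *Let $A_j$ be countably many independent centered random operators from a separable Hilbert space into $\mathbb R^n$, and let $G=\sum_jA_j$. Suppose that $EG^*G\le I$. Suppose also that, for some $\omega\le1/\ell$, almost surely*

$$\Big\|\sum_jA_jA_j^*\Big\|_{\mathcal L}\le\omega^2,\qquad\Big\|\sum_jz_jA_j\Big\|_{\mathcal S}^2\le\omega^2\sum_jz_j^2\quad\text{for all real }(z_j).\tag{A.1}$$

*Then $P(\|G^*G-EG^*G\|_{\mathcal L}>C\ell\omega)\le n^{-2}$ for an absolute constant $C$.*

### A.2. Proofs of Lemmas A.1 and A.2

*Proof of Lemma A.2.* Put $q=2\ell$, and let $\nu_q$ refer to the operator norm. By Markov's inequality it suffices to prove $\nu_q(G^*G-EG^*G)\le Cq\omega$. By Fatou's lemma we may assume that the family is finite.

Let $\epsilon_j$ be independent random signs. The noncommutative Khintchine inequality (Pisier, 2003, Section 9.8) states that $(E\|\sum_j\epsilon_jB_j\|_q^q)^{1/q}$ is at most $C\sqrt q$ times the larger of the Schatten $q$-norms of the block row and the block column formed by the $B_j$. We also use

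$$\|B\|_q\le\|B\|_{\mathcal L}^{1-2/q}\|B\|_{\mathcal S}^{2/q},\qquad n^{1/q}\le e.\tag{A.2}$$

*Diagonal terms.* Let $a=\|\sum_jA_j^*A_j\|_{\mathcal L}^{1/2}$ and $\Delta=\nu_q\big(\sum_j(A_j^*A_j-EA_j^*A_j)\big)$. The row and the column formed by the $A_j^*A_j$ have operator norm at most $\omega a$ and Hilbert–Schmidt norm at most $\sqrt n\,\omega^2$. Symmetrization, the Khintchine inequality and (A.2) give

$$\Delta\le C\sqrt q\,\omega\,(1+\nu_q(a)).$$

Since $\sum_jEA_j^*A_j=EG^*G\le I$, we have $\nu_q(a)\le(1+\Delta)^{1/2}$. Hence $\nu_q(a)\le C$ and $\Delta\le C\sqrt q\,\omega$.

*Off-diagonal terms.* Let primes denote independent copies. The sum $\sum_{i\ne j}A_i^*A_j$ is four times the average, over all index sets $\mathcal I$, of $\sum_{i\in\mathcal I,\,j\notin\mathcal I}A_i^*A_j$. Each of these sums has the law of a conditional expectation of $G^*G'$. Jensen's inequality and symmetrization give

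$$\nu_q\Big(\sum_{i\ne j}A_i^*A_j\Big)\le16\,\nu_q\Big(\sum_{i,j}\epsilon_i\epsilon_j'A_i^*A_j'\Big).$$

Conditionally on the operators, apply the Khintchine inequality twice. This produces the factor $Cq$ and four block matrices with entries $A_i^*A_j'$: a single row, a single column, the matrix with row index $i$ and column index $j$, and the matrix with row index $j$ and column index $i$. Each has Hilbert–Schmidt norm at most $\sqrt n\,\omega^2$. By the first part of (A.1), the first three have operator norms at most $\omega a$, $\omega a'$ and $\omega^2$.

For the fourth, let $a_{it}$ be the $t$th row of $A_i$. Its bilinear form is

$$\sum_{i,j}\langle A_j'x_i,A_iy_j\rangle=\sum_t\Big\langle\sum_ix_i\otimes a_{it},\ \sum_ja_{jt}'\otimes y_j\Big\rangle .$$

Expanding the $x_i$ in an orthonormal basis and using the second part of (A.1), we get

$$\sum_t\Big\|\sum_ix_i\otimes a_{it}\Big\|^2\le\omega^2\sum_i\|x_i\|^2 .$$

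The other factor is bounded in the same way, so the fourth operator norm is at most $\omega^2$.

By (A.2), all four Schatten norms are at most $C\omega(1+a+a')$. Taking $q$th moments gives the bound $Cq\omega$. □

*Proof of Lemma A.1.* For $x=(x_1,\dots,x_n)\in H^n$, extended by zeros, define the operator $D(x)$ by

$$(D(x)v)_t=n^{-1/2}\sum_{|k|<n}(1+|k|)^{-1/2}\langle v_k,x_{t-k}\rangle,\qquad1\le t\le n .$$

With $v_k=(1+|k|)^{1/2}c_k$, we have $\|c\|_n=\|D(X)v\|$ and $|c|=\|v\|$. By Lemma 6.1, we may replace $\|c\|_{\mathcal F}$ in (6.6) by $(E\|D(X)v\|^2)^{1/2}$, at a cost of $O(n^{-1/2})|c|$.

Let $m=\lceil n^{\eta/3}\rceil$. In case (a) of Assumption 2.3, truncate the $u_j$ at norm $m$ and recenter them. Call the results $\bar u_j$, and let $\bar X$ be the corresponding linear process. In case (b), obtain $\bar X_t$ by truncating $E[X_t\mid u_t,\dots,u_{t-m+1}]$ at norm $m$ and recentering. In both cases $\nu_2(X_t-\bar X_t)=O(n^{-3})$, so

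$$E\|D(X)-D(\bar X)\|_{\mathcal S}^2=O(\ell n^{-6}).$$

Outside an event of probability $O(n^{-2})$, we may therefore replace $X$ by $\bar X$ at a cost of $O(n^{-1})|c|$.

Put

$$\tau=m^2n^{-1/2},\qquad W=\big(E[D(\bar X)^*D(\bar X)]+\tau^2I\big)^{-1/2},\qquad G=D(\bar X)W,$$

so that $EG^*G\le I$. It is enough to show that $\|G^*G-EG^*G\|_{\mathcal L}\le\delta_n^2$ with probability $1-O(n^{-2})$, for some $\delta_n\to0$. Indeed, this gives

$$\big|\|D(\bar X)v\|^2-E\|D(\bar X)v\|^2\big|\le\delta_n^2\big(E\|D(\bar X)v\|^2+\tau^2\|v\|^2\big)$$

for all $v$, also after tensoring with $H'$. Since $\tau=o(n^{\eta-1/2})$, taking square roots yields (6.6).

Call a sum $\sum_jx^j$ of independent centered elements of $H^n$ *admissible* if the matrix $(\|x_t^j\|)_{j,t}$ has operator norm at most $Cm^{3/2}$ almost surely. For such a sum, the operators $A_j=D(x^j)W$ satisfy

$$\sum_j\|A_j^*y\|^2\le\frac1{n\tau^2}\sum_{|k|<n}\frac1{1+|k|}\sum_j\Big\|\sum_ty_tx^j_{t-k}\Big\|^2\le\frac{C\ell}m\|y\|^2,$$

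$$\Big\|\sum_jz_jA_j\Big\|_{\mathcal S}^2\le\frac{C\ell}{n\tau^2}\sum_t\Big\|\sum_jz_jx_t^j\Big\|^2\le\frac{C\ell}m\sum_jz_j^2 .$$

Thus (A.1) holds with $\omega^2=C\ell/m$, and $\ell\omega\to0$.

In case (a), $\bar X$ is the sum of the terms $x_t^j=\Psi_{t-j}(\bar u_j)$, where $\Psi_i=0$ for $i<0$. By Young's inequality, the matrix of their norms has operator norm at most $2m\sum_i\|\Psi_i\|_{\mathcal L}$. The sum is admissible, and Lemma A.2 completes the proof.

In case (b), let $I_i=\{(i-1)m+1,\dots,im\}$ and $\mathbf u_i=(u_t)_{t\in I_i}$. Define

$$\xi_t^i=\begin{cases}\bar X_t-E[\bar X_t\mid\mathbf u_{i-1}],&t\in I_i,\\ E[\bar X_t\mid\mathbf u_i],&t\in I_{i+1},\\0,&\text{otherwise.}\end{cases}$$

Then $\bar X=\sum_i\xi^i$. The $\xi^i$ are martingale differences in $i$, each $\xi^i$ depends only on $(\mathbf u_{i-1},\mathbf u_i)$, and $\|\xi_t^i\|\le4m$.

For $r=0,1,2$, let $G_r=\sum_{i\equiv r\ (\mathrm{mod}\ 3)}D(\xi^i)W$. We have

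$$G^*G=\sum_{r<r'}(G_r+G_{r'})^*(G_r+G_{r'})-\sum_rG_r^*G_r .$$

Each of the six operators $G_r$ and $G_r+G_{r'}$ comes from a sum of terms $\xi^i$ or $\xi^i+\xi^{i+1}$, with $i$ running through one residue class. These terms are independent, are bounded by $8m$, and have disjoint supports of length at most $3m$. The six sums are therefore admissible. By orthogonality of martingale differences, each of the six expected Gram operators is at most $EG^*G\le I$. Applying Lemma A.2 to each of them completes the proof. □
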